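# Last Iterate of the Stochastic Subgradient Projection Method with a Common Solution and Unit Subgradients: Worst-Case Mean-Square Error $(\ln n)^{\Theta(N)}/n$ in Fixed Dimension $N\ge 13$

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper examines the last iterate of Iiduka's inexact stochastic subgradient projection method for stochastic equilibrium problems in $\mathbb R^N$. We assume that the method uses a constant step size and searches the whole of a compact constraint set, that the sampled problems share a Minty solution, and that the subgradient norms lie between two positive constants. With exact inner steps, the best of the first $n$ iterates then has mean-square dual gap $\mathcal O(1/n)$. We construct monotone polyhedral instances, depending on $n$, on which the $n$th iterate exceeds this bound by a factor $(\ln n/N)^{\Omega(N)}$ whenever $13\le N\le c\ln n$, where $c>0$ depends on the step size. We also prove that the factor is never larger than $(2+\ln n/N)^{\mathcal O(N)}$. Hence, the worst-case loss is a power of $\ln n$ that grows linearly with the dimension, and it is $n^{o(1)}$ exactly when $N=o(\ln n)$. Without a lower bound on the subgradient norms, there is no uniform last-iterate rate even in $\mathbb R^3$.

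**Keywords** last iterate · lower bound · most violated constraint control · stochastic equilibrium problem · stochastic Polyak step size

**Mathematics Subject Classification** 65K05 · 65K15 · 90C15

## 1 Introduction

Iusem and Sosa [9] solved equilibrium problems by moving repeatedly toward a most violated constraint. Iiduka [8] combined this control with random sampling. His method draws a bifunction, finds an approximately most violated constraint of that sample, and takes a Polyak step [12]. Its rate analysis [8, Proposition 3.1] gives an error of order $1/\sqrt n$, apart from the inner tolerance, but only at indices where an unobserved expectation first falls below a threshold. It does not cover the iterate at which a user stops.

Last iterates have been studied closely for predetermined step sizes, where the loss on convex Lipschitz problems is a single logarithm [7,14]. Koren and Segal [10] asked what happens in fixed dimension. Beretta, Cesari, Colomboni, and Paudice showed that the best constant step size gives the order $\sqrt{\min\{N,\ln n\}/n}$ without noise [3]. With bounded noise, it gives $\sqrt{\ln n/(n\ln\ln n)}$ in every fixed dimension $N\ge2$ [4].

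These results do not apply when the step length is determined by the current violation. For the deterministic Polyak method, Zamani and Glineur [15] gave an example with last-iterate error of order $n^{-1/4}$, in a dimension that grows with $n$. For stochastic gradient descent on smooth losses with a common minimizer, Attia et al. [2] obtained dimension-free bounds, which lose a power of $n$ when the step size is fixed.

The present paper determines the form of the worst-case mean-square loss for the method of [8], under the assumptions listed in the abstract. The first contribution is a lower bound (Theorem 4.1). In fixed dimension $N\ge13$, the mean-square dual gap at time $n$ can be at least a constant times
$$
\frac{(\ln n)^{\lfloor (N-4)/9\rfloor/2}}{n}.
$$
Thus no single power of $\ln n$ suffices for all dimensions. The construction uses both ingredients of the method. Sampling produces rare large steps, and the most violated constraint control lets their directions depend on when they occur.

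The second contribution is an upper bound of the same form (Theorem 3.1), which also allows inexact inner steps. In fixed dimension, it extends the rate of [8] to every iterate, up to logarithms. For unit subgradients and exact steps, the two bounds give the loss $(\ln n/N)^{\Theta(N)}$ throughout the range $13\le N\le c\ln n$ (Corollary 4.1).

Several tools are borrowed. Comparison with earlier iterates is the basis of [14], and Moreau envelopes serve as potentials in [5]. Lemma 3.3 is a perturbed form of Rankin's bound on nonacute vectors [13], proved with the trace inequality used in [1]. Disjoint spherical caps are a standard device in the metric entropy of convex sets [6].

Section 2 states the problem. Section 3 describes the method and proves the upper bound. Section 4 constructs the examples, and Section 5 lists the remaining questions.

## 2 Mathematical preliminaries

### 2.1 Notation and definitions

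We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B(r)$ for the closed ball of radius $r$ about the origin, and $P_C$ for the metric projection onto a closed convex set $C$. The symbol $\partial$ denotes the convex subdifferential. All random quantities are assumed to be measurable.

### 2.2 Stochastic equilibrium problem

**Assumption 2.1**

(A1) $C\subset\mathbb R^N$ is nonempty, compact, and convex.

(A2) For every $\xi$, the function $F(\cdot,\cdot;\xi)\colon\mathbb R^N\times\mathbb R^N\to\mathbb R$ vanishes on the diagonal, is continuous in its first argument, and is convex in its second. The mean $f(x,y):=\mathbb E[F(x,y;\xi)]$ is finite.

(A3) There is $w^\star\in C$ such that, almost surely, $F(v,w^\star;\xi)\le0$ for all $v\in C$.

Condition (A3) says that the samples share a Minty solution. It implies the nonemptiness hypothesis of [8, Proposition 3.1]; see [8, (19), (20)]. No monotonicity is assumed.

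**Problem 2.1** Under Assumption 2.1, find $w\in C$ such that $f(w,y)\ge0$ for all $y\in C$.

For $w\in C$, define the sample gap and the dual gap by
$$
g(w;\xi):=\max_{v\in C}F(v,w;\xi),\qquad \mathrm{Gap}(w):=\sup_{v\in C}f(v,w).
$$
Both are nonnegative, and a zero of $\mathrm{Gap}$ solves Problem 2.1 [8, proof of Theorem 3.1(i)]. Jensen's inequality gives
$$
\mathrm{Gap}(w)^2\le\mathbb E[g(w;\xi)^2].\tag{1}
$$

Our examples have the monotone form
$$
F(v,w;\xi)=\theta_\xi(w)-\theta_\xi(v),\qquad C=B(1),\tag{2}
$$
where $\theta_\xi\ge0$ is convex and $\theta_\xi(0)=0$. In this case, $w^\star=0$, $g(w;\xi)=\theta_\xi(w)$, and $\mathrm{Gap}(w)=\mathbb E[\theta_\xi(w)]$.

## 3 Upper bound for the last iterate

### 3.1 Algorithm

**Algorithm 1** ([8]) Choose $w_0\in C$, $\lambda\in(0,2)$, and tolerances $\epsilon_t\ge0$. For $t=0,1,\ldots$:

1. Draw $\xi_t$ and choose $v_t\in C$ with $F_t:=F(v_t,w_t;\xi_t)\ge\max\{0,\,g(w_t;\xi_t)-\epsilon_t\}$.
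2. Choose $\mathsf G_t\in\partial F(v_t,\cdot;\xi_t)(w_t)$.
3. Set $w_{t+1}:=P_C[w_t-\lambda F_t\mathsf G_t/\|\mathsf G_t\|^2]$, or $w_{t+1}:=w_t$ if $\mathsf G_t=0$.

In [8], step 1 searches the intersection of $C$ with an expanding ball. Condition (C2) below makes that intersection equal to $C$. For (2) with $\epsilon_t=0$, Algorithm 1 is the stochastic Polyak method [11].

**Assumption 3.1**

(C1) The samples $\xi_t$ are independent copies of $\xi$, and $v_t,\mathsf G_t$ are functions of $\xi_0,\ldots,\xi_t$.

(C2) $C\subset B(\|w_0\|+1)$ and $\|w_0-w^\star\|\le D$.

(C3) There are $0<M_0\le M$ such that $M_0\le\|\mathsf G_t\|\le M$ whenever $F_t>0$.

The lower bound in (C3) is not assumed in [8]. Proposition 4.1 shows that it cannot be dropped here.

### 3.2 Convergence rate analysis of Algorithm 1

**Lemma 3.1** *Suppose that Assumptions 2.1 and 3.1 hold. Let $\epsilon\ge0$ and*
$$
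b:=\frac{4\lambda}{(2-\lambda)M_0^2},\qquad \beta:=\frac{(2-\lambda)^2M_0^2}{16M^2},\qquad \ell(z;\xi):=b\left(g(z;\xi)^2+\epsilon^2\right).
$$
*Then, almost surely, $\|w_t-w^\star\|$ is nonincreasing and, whenever $\epsilon_t\le\epsilon$,*
$$
\|w_{t+1}-z\|^2\le\|w_t-z\|^2-\beta\ell(w_t;\xi_t)+\ell(z;\xi_t)\quad\text{for all }z\in C.\tag{3}
$$

*Proof* Put $\Delta:=\|w_{t+1}-z\|^2-\|w_t-z\|^2$. Convexity gives $\langle\mathsf G_t,w_t-z\rangle\ge F_t-g(z;\xi_t)$. If $F_t>0$, the nonexpansivity of $P_C$ therefore yields
$$
\Delta\le\frac{\lambda}{\|\mathsf G_t\|^2}\left(2F_t\,g(z;\xi_t)-(2-\lambda)F_t^2\right).\tag{4}
$$
If $F_t=0$, then $\Delta=0$. Taking $z=w^\star$ proves the first assertion.

From $2F_tg\le(2-\lambda)F_t^2/2+2g^2/(2-\lambda)$ and (C3), we obtain in both cases
$$
\Delta\le\tfrac b2g(z;\xi_t)^2-2\beta bF_t^2.
$$
Step 1 gives $\ell(w_t;\xi_t)\le b(2F_t^2+3\epsilon^2)$. Since $3\beta\le1$, inequality (3) follows. □

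For exact steps, summing (4) with $z=w^\star$ as in [8] and using (1) gives the benchmark
$$
\min_{0\le t\le n}\mathbb E[\mathrm{Gap}(w_t)^2]\le\frac{M^2D^2}{\lambda(2-\lambda)(n+1)}.\tag{5}
$$

The next three lemmas concern any sequence in $C$ such that $w_0$ is fixed, $w_t$ is a function of $\xi_0,\ldots,\xi_{t-1}$, and (3) holds almost surely for $0\le t\le n$.

We generate $\xi_0,\ldots,\xi_n$ by drawing $n+1$ independent samples and then ordering them by an independent uniform permutation. This does not change their law. We condition on the samples drawn, so that *only the permutation is random until the end of Lemma 3.4*. For almost every draw, (3) holds for all permutations. Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the first $t$ entries of the permutation.

Put $e_t:=\ell(w_t;\xi_t)$ for $t\le n$. For $0\le t\le n+1$, define
$$
m_t:=n+1-t,\qquad S_t(z):=\sum_{r=t}^n\ell(z;\xi_r),\qquad W_t:=\inf_{z\in C}\left\{\|w_t-z\|^2+S_t(z)\right\}.
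$$
The function $S_t$ does not depend on the order of the remaining samples, so $S_t$ and $W_t$ are known at time $t$. For $t\le r\le n$, symmetry gives
$$
\mathbb E_t[e_t]=\mathbb E_t\left[\frac{S_r(w_t)}{m_r}\right]=\frac{S_t(w_t)}{m_t}.\tag{6}
$$
Summing (3) shows that, for $t\le s\le n+1$ and $z\in C$,
$$
\|w_s-z\|^2+S_s(z)+\beta\sum_{r=t}^{s-1}e_r\le\|w_t-z\|^2+S_t(z).\tag{7}
$$
From (7) and the definition of $W_t$,
$$
W_s+\beta\sum_{r=t}^{s-1}e_r\le W_t\le S_t(w_t),\qquad W_{n+1}=0.\tag{8}
$$

Fix $\gamma\in(0,1/2]$, and put $\Gamma:=5/\gamma$ and $\mu_t:=(m_t+1)^{\gamma-1}$. For $t\le n$,
$$
0\le\mu_{t+1}-\mu_t\le\frac{\mu_t}{m_t},\qquad \sum_{r=t}^n\mu_r\le\frac{(m_t+1)^\gamma}{\gamma}\le\frac{2m_t\mu_t}{\gamma}.\tag{9}
$$

A *trial with parameter* $\alpha\in(0,1)$ starts at a time $t$ with $W_t>0$. It ends at the first time $\sigma>t$ such that
$$
\sum_{r=t}^{\sigma-1}e_r\ge\frac{\alpha W_t}{2}\qquad\text{or}\qquad W_\sigma<\alpha W_t.
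$$
The trial *succeeds* if the first inequality holds and *fails* otherwise. By (8), $\sigma\le n+1$.

**Lemma 3.2** *Every trial satisfies $\mathbb E_t[\mu_\sigma]\le\Gamma\mu_t$.*

*Proof* For $s\ge t$, let $Y_s:=\max\{0,\alpha W_t-\sum_{r=t}^{s-1}e_r\}$. On the event $\{\sigma>s\}$, we have $S_s(w_s)\ge W_s\ge\alpha W_t\ge Y_s$. Hence, on this event,
$$
\mathbb E_s[Y_s-Y_{s+1}]=\frac1{m_s}\sum_{r=s}^n\min\{\ell(w_s;\xi_r),Y_s\}\ge\frac{\min\{S_s(w_s),Y_s\}}{m_s}=\frac{Y_s}{m_s}.
$$
Induction gives $\mathbb E_t[Y_s\mathbf 1_{\{\sigma>s\}}]\le\alpha W_tm_s/m_t$. Since $Y_s>\alpha W_t/2$ when $\sigma>s$, we obtain $\mathbb P_t[\sigma>s]\le2m_s/m_t$. By (9),
$$
\mathbb E_t[\mu_\sigma]=\mu_t+\sum_{s=t}^n(\mu_{s+1}-\mu_s)\mathbb P_t[\sigma>s]\le\mu_t+\frac2{m_t}\sum_{s=t}^n\mu_s\le\Gamma\mu_t.\qquad\square
$$

Put $K:=8\Gamma/\beta$, and let $L$ be the least positive integer with $(1-\beta/4)^L\le\beta/256$. For the analysis only, we divide time into stages. Stage $h$ begins with $h$ stored iterates $z_1,\ldots,z_h$, called *anchors*, and stage $0$ begins at time $0$. The beginning of a stage is its first *decision time*. At each decision time $t$ of stage $h$, we test whether
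$$
W_t>\frac\beta2S_t(w_t)\qquad\text{and}\qquad W_t>KS_t(z_i)\quad(1\le i\le h).\tag{10}
$$

- If (10) is false, we take an *ordinary step*: the next decision time is $t+1$.
- If (10) is true, we run a *main trial* with parameter $1/(4\Gamma)$. If it fails, its end is the next decision time.
- If the main trial succeeds, we set $\tau_{h+1}:=t$ and $z_{h+1}:=w_t$. We then run $L$ consecutive trials with parameter $1/2$. Stage $h+1$ begins when the last of them ends.

The procedure stops as soon as it reaches a time $t$ with $W_t=0$. By (8), $e_r=0$ for all $r\ge t$ in that case.

The dimension enters only through the following lemma.

**Lemma 3.3** *For every permutation, fewer than $7N$ anchors are created.*

*Proof* Let $J$ be the number of anchors, and put $\omega_j:=W_{\tau_j}>0$ and $x_j:=z_j-w_{n+1}$. By (8), a trial with parameter $1/2$ multiplies $W$ by at most $1-\beta/4$, whether it succeeds or fails. Therefore,
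$$
\omega_{j+1}\le\beta\omega_j/256.\tag{11}
$$
Inequalities (7) and (10) imply
$$
\|x_j\|^2\le S_{\tau_j}(z_j)\le2\omega_j/\beta.\tag{12}
$$
Let $i<j$. The definition of $W_{\tau_j}$ and (10) give
$$
\|x_i-x_j\|^2\ge\omega_j-S_{\tau_j}(z_i)\ge\omega_j/2.\tag{13}
$$
Since the main trial at $\tau_j$ succeeded,
$$
\beta\sum_{r=\tau_j}^ne_r\ge\frac{\beta\omega_j}{8\Gamma}=\frac{\omega_j}K\ge S_{\tau_j}(z_i).
$$
Thus (7) with $t=\tau_j$, $s=n+1$, and $z=z_i$ yields $\|x_i\|^2\le\|x_i-x_j\|^2$, that is,
$$
2\langle x_i,x_j\rangle\le\|x_j\|^2.\tag{14}
$$

For $1\le j\le q:=\lfloor J/2\rfloor$, let $y_j$ be the longer of $x_{2j-1}$ and $x_{2j}$. By (13), $\|y_j\|^2\ge\omega_{2j}/8$. By (11) and (12), $\|y_{j+1}\|^2\le\omega_{2j}/128$ for $j<q$. Hence, $\|y_{j+1}\|\le\|y_j\|/4$.

Let $H$ be the Gram matrix of the unit vectors $y_j/\|y_j\|$. By (14), $H_{ij}\le4^{-|i-j|}/2$ for $i\ne j$, so the positive entries of $H$ sum to at most $4q/3$. The sum of all entries is nonnegative. Consequently,
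$$
\sum_{i,j}H_{ij}^2\le\sum_{i,j}|H_{ij}|\le\frac{8q}3.
$$
Since $H$ has rank at most $N$, the Cauchy–Schwarz inequality for its eigenvalues gives $q^2=(\operatorname{tr}H)^2\le8Nq/3$. Therefore, $J\le16N/3+1<7N$. □

**Lemma 3.4** *There is $c>0$, depending only on $\beta$, such that*
$$
\mathbb E_0[e_n]\le\gamma^{-cN}(n+2)^{\gamma-1}W_0.
$$

*Proof* Put $V_t:=\mu_tW_t$, and call $\beta\mu_te_t/2$ the *cost* of time $t$. For stage $h$, define the following expectations, where a stage that is never reached contributes zero:

- $I_h$ is the expected value of $V$ at the beginning of the stage.
- $A_h$ is the expected sum of $V_t$ over the starting times $t$ of its main trials.
- $R_h$ is the expected cost of its ordinary steps and failed main trials.
- $R_h'$ is the expected cost of its successful main trial and the trials that follow it.

By (8) and (9), $V_{t+1}\le V_t+\mu_tW_t/m_t-\beta\mu_te_t$. At an ordinary step of stage $h$, (10) is false, so (6) gives
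$$
\mathbb E_t\left[V_{t+1}+\tfrac\beta2\mu_te_t\right]\le V_t+\frac{\mu_t}{m_t}\left(W_t-\tfrac\beta2S_t(w_t)\right)\le V_t+K\sum_{i=1}^h\frac{\mu_tS_t(z_i)}{m_t}.\tag{15}
$$
If a main trial starts at $t$ and fails at $\sigma$, then $V_\sigma$ plus the cost of the trial is at most $\mu_\sigma W_t/(2\Gamma)$. By Lemma 3.2,
$$
\mathbb E_t\left[(V_\sigma+\text{cost of the trial})\mathbf 1_{\{\text{failure}\}}\right]\le V_t/2.\tag{16}
$$
Every decision time of stage $h$ after the first is the end of an ordinary step or of a failed main trial. Summing (15) and (16) over the decision times and telescoping therefore yields
$$
R_h+\frac{A_h}2\le I_h+K\sum_{i=1}^h\mathbb E_0\left[\sum_{r=\tau_i}^n\frac{\mu_rS_r(z_i)}{m_r}\right],\tag{17}
$$
where the inner sum is zero if $z_i$ is never created.

The time $\tau_i$ need not be a stopping time. We bound the inner sum by adding the corresponding sums over *all* main trials of stage $i-1$. Whether such a trial starts at $t$ is known at time $t$. If it does, (6), (9), and (10) give
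$$
\mathbb E_t\left[\sum_{r=t}^n\frac{\mu_rS_r(w_t)}{m_r}\right]\le\frac{2\mu_tS_t(w_t)}\gamma\le\frac\Gamma\beta V_t.
$$
Thus the $i$th expectation in (17) is at most $\Gamma A_{i-1}/\beta$.

Next, suppose that a successful main trial starts at $t$ and that the trials following it end at $s$. By (8), $V_s$ plus the cost of the times $t,\ldots,s-1$ is at most $\mu_sW_t$. Applying Lemma 3.2 at most $L+1$ times gives $\mathbb E_t[\mu_s\mathbf 1_{\{\text{success}\}}]\le\Gamma^{L+1}\mu_t$. Hence,
$$
I_{h+1}+R_h'\le\Gamma^{L+1}A_h.\tag{18}
$$

Let $Q:=\Gamma^{L+1}+K\Gamma/\beta$ and $Z_h:=\sum_{i=0}^h(R_i+A_i/2)$. The preceding estimates imply $Z_0\le V_0$ and $Z_h\le(1+2Q)Z_{h-1}$. By Lemma 3.3, there is no stage beyond $7N-1$. The total expected cost is therefore at most
$$
2QZ_{7N-1}\le(1+2Q)^{7N}V_0.
$$
It is at least $\beta\mathbb E_0[e_n]/4$, because $\mu_n\ge1/2$. Finally, $V_0=(n+2)^{\gamma-1}W_0$, and $\gamma\le1/2$ ensures that $(4/\beta)(1+2Q)^{7N}\le\gamma^{-cN}$ for some $c=c(\beta)$. □

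**Theorem 3.1** *Suppose that Assumptions 2.1 and 3.1 hold. There is $c_0>0$, depending only on $\lambda$ and $M/M_0$, such that, for all $n\ge2$,*
$$
\mathbb E[\mathrm{Gap}(w_n)^2]\le\mathbb E[g(w_n;\xi_n)^2]\le\left(2+\frac{\ln n}N\right)^{c_0N}\left(\frac{M^2D^2}{\lambda n}+\max_{\lfloor n/2\rfloor\le t\le n}\epsilon_t^2\right).
$$

*Proof* The first inequality follows from (1), since $\xi_n$ is independent of $w_n$.

Let $\epsilon^2$ be the maximum on the right. Condition on the samples before time $\lfloor n/2\rfloor$ and apply Lemma 3.4 from that time on, with horizon $n':=\lceil n/2\rceil$. By Lemma 3.1 and the choice $z=w^\star$, the initial value of $W$ is at most $D^2+(n'+1)b\epsilon^2$. We have $n/2\le n'+2\le2n$ and $1/b\le M^2/(2\lambda)$. Removing the conditioning thus gives
$$
\mathbb E[g(w_n;\xi_n)^2]\le2\gamma^{-cN}n^\gamma\left(\frac{M^2D^2}{\lambda n}+\epsilon^2\right).
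$$
Take $\gamma:=\min\{1/2,N/\ln n\}$. Then $2n^\gamma\le2e^N\le2^{3N}$ and $1/\gamma\le2+\ln n/N$, so $c_0:=c+3$ suffices. □

**Remark 3.1** In fixed dimension and with $\epsilon_t=\mathcal O(1/\sqrt t)$, Theorem 3.1 gives
$$
\sup_{v\in C}\mathbb E[f(v,w_n)]=\mathcal O\left((\ln n)^{c_0N/2}/\sqrt n\right).
$$
This is the error measure of [8, Proposition 3.1], now bounded at every index.

## 4 Lower bounds for the last iterate

### 4.1 Construction

The example is a chain of rare jumps. Each jump occurs in one of $T$ time windows and lands on a spherical cap assigned to that window. The cap activates a scenario whose probability is inversely proportional to the window's length. Every window therefore contributes equally, and each link of the chain gains a factor of order $T$ in probability. In $\mathbb R^9$, there are $T$ disjoint caps of depth of order $T^{-1/4}$, so each link loses only a factor of order $\sqrt T$ in squared error.

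Fix $\lambda\in(0,2)$ and positive integers $k,T,n$ with $2^{kT+1}\le n$. We use the coordinates
$$
w=(c,x_0,x_1,\ldots,x_k,x_{k+1})\in\mathbb R^2\times\mathbb R\times(\mathbb R^9)^k\times\mathbb R.
$$

*Caps.* Let $\nu:=\lceil T^{1/8}\rceil$. Choose $T$ distinct points $y\in\{0,1/(3\nu),\ldots,(\nu-1)/(3\nu)\}^8$, and lift each to the unit vector $(y,\sqrt{1-\|y\|^2})$. The resulting vectors $u_1,\ldots,u_T$ are at least $1/(3\nu)$ apart. Thus,
$$
\langle u_j,u_{j'}\rangle\le1-2\eta\quad(j\ne j'),\qquad\text{where }\ \eta:=\frac1{36\nu^2}\ge\frac1{144\,T^{1/4}}.\tag{19}
$$
Define the decreasing radii $r_i:=(\lambda/4)(\lambda\eta/2)^{i-1}$ for $1\le i\le k+1$.

*Windows.* For $1\le i\le k$ and $1\le j\le T$, put
$$
d_{ij}:=2^{(k-i)T+j},\qquad \mathcal T_{ij}:=\{t\in\mathbb Z: d_{ij}\le n-t<2d_{ij}\},\qquad \mathcal T_i:=\bigcup_j\mathcal T_{ij}.
$$
Let $\mathcal T_{k+1}:=\{n-1\}$. The windows are disjoint subsets of $\{1,\ldots,n-1\}$, and $\mathcal T_i$ precedes $\mathcal T_{i+1}$. Set $u(t):=u_j$ for $t\in\mathcal T_{ij}$, and $u(n-1):=1\in\mathbb R$.

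*Clock.* If $\lambda\ne1$, let $\chi(c):=|c^{(1)}|$ and choose $c_0$ parallel to $(1,0)$. If $\lambda=1$, let
$$
\chi(c):=\max\left\{|c^{(1)}|,\ |c^{(1)}+c^{(2)}|/\sqrt2\right\}
$$
and choose $c_0$ parallel to $(1,-1)$. In both cases, take $0<\|c_0\|<r_{k+1}/2$, and put
$$
c_{t+1}:=c_t-\lambda\chi(c_t)\nabla\chi(c_t).
$$
In the first case, $c_t=(1-\lambda)^tc_0$. In the second, the iteration projects alternately onto two lines at angle $\pi/4$, and $\|c_t\|=2^{-t/2}\|c_0\|$. Hence, the points $c_t$ are distinct, $0<\chi(c_t)\le\|c_0\|$, and $\chi$ is linear near each $c_t$.

*Scenarios.* There are three kinds.

- The *root* has level $0$, probability $1/n$, and gate $p_{\rm root}(w):=x_0$.
- Scenario $(i,j)$ has level $i$, probability $1/(2d_{ij})$, and gate $p_{(i,j)}(w):=\langle u_j,x_i\rangle-(1-\eta)r_i$.
- The *idle* scenario has the remaining probability.

Since $n\ge4$, the nonidle probabilities sum to at most $3/4$.

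Let $\kappa>0$ be a small parameter. For a nonidle scenario $s$ of level $i$ and for $t\in\mathcal T_{i+1}$ (so that $t\ge i$), define the affine function
$$
a_{s,t}(w):=\frac{p_s(w)-\langle u(t),x_{i+1}\rangle+\kappa\left(2\langle c_{t-i},c\rangle-\|c_{t-i}\|^2\right)}{\sqrt{2+4\kappa^2\|c_{t-i}\|^2}}.
$$
The instance is (2) with
$$
\theta_{\rm idle}(w):=\max\{\chi(c),x_{k+1}\},\qquad \theta_s(w):=\max\left\{\theta_{\rm idle}(w),\ \max_{t\in\mathcal T_{i+1}}a_{s,t}(w)\right\}.
$$
These functions are nonnegative, vanish at the origin, and are maxima of affine pieces with unit gradients.

We start at $w_0:=(c_0,1/2,0,\ldots,0)$, take $\epsilon_t=0$, and let $\mathsf G_t$ be the gradient of any active piece. Then Assumptions 2.1 and 3.1 hold with $M_0=M=D=1$. The calculation behind (4) shows that the unprojected step does not increase $\|w_t\|$. The iteration is therefore
$$
w_{t+1}=w_t-\lambda\theta_{\xi_t}(w_t)\mathsf G_t.
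$$

### 4.2 Analysis of the construction

A *schedule* is a tuple $(t_1,\ldots,t_k)\in\mathcal T_1\times\cdots\times\mathcal T_k$. Given a schedule, define $j_i$ by $t_i\in\mathcal T_{ij_i}$, and put
$$
s_0:=\text{root},\qquad s_i:=(i,j_i),\qquad t_0:=-1,\qquad t_{k+1}:=n-1.
$$
The samples *follow* the schedule if, for every $0\le i\le k$, scenario $s_i$ is drawn at time $t_{i+1}$ and at no other time in $(t_i,n-1]$.

**Lemma 4.1** *If $\kappa$ is sufficiently small, then $\mathrm{Gap}(w_n)\ge r_{k+1}/\sqrt2$ whenever the samples follow a schedule.*

*Proof* Fix such a sample sequence. We prove the following claim by induction on $t$. If $t_i<t\le t_{i+1}$, then the blocks $x_l$ of $w_t$ with $l>i$ are exactly zero for small $\kappa$ and, as $\kappa\to0$,
$$
c\to c_{t-i},\qquad x_i\to r_iu_{j_i},\qquad x_l\to(r_l-r_{l+1})u_{j_l}\quad(1\le l<i).\tag{20}
$$
For $i=0$, the middle condition is replaced by $x_0=1/2$. The claim holds at $t=0$.

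First let $t_i<t<t_{i+1}$. The drawn scenario is either idle or some $(l,j)$, where $l>i$ or $j\ne j_l$. In the latter case, (19) and (20) show that its gate has a limit of at most $-\eta r_l$. The limit of $\|x_{l+1}\|$ is at most $r_{l+1}=\lambda\eta r_l/2<\eta r_l$. Hence, all its pieces $a_{(l,j),t'}$ are negative for small $\kappa$. In either case $x_{k+1}=0<\chi(c)$, so a single clock piece is active. The step changes only $c$, whose new limit is $c_{t+1-i}$.

Now let $t=t_{i+1}$, so that $\xi_t=s_i$. The gate $p_{s_i}(w_t)$ tends to $2r_{i+1}/\lambda$. Since $x_{i+1}=0$ exactly,
$$
a_{s_i,t'}(w_t)=\frac{p_{s_i}(w_t)+\kappa\|c\|^2-\kappa\|c-c_{t'-i}\|^2}{\sqrt2}+\mathcal O(\kappa^2)\qquad(t'\in\mathcal T_{i+1}).
$$
The clock points are distinct and $c\to c_{t-i}$, so $t'=t$ is the unique maximizer for small $\kappa$. The value of this piece tends to $\sqrt2\,r_{i+1}/\lambda>\|c_0\|$, and hence it is the only active piece of $\theta_{s_i}$. In the limit, the step leaves $c$ unchanged, shortens $x_i$ by $r_{i+1}$, and sets $x_{i+1}=r_{i+1}u(t)$. It does not touch the other blocks. This proves the claim.

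At the final jump, the same calculation shows that the coordinate $x_{k+1}$ of $w_n$ tends to $r_{k+1}$. Every $\theta_\xi$ is at least this coordinate, and so is $\mathrm{Gap}$. There are finitely many sample sequences, so one value of $\kappa$ works for all of them. □

**Lemma 4.2** *The samples follow some schedule with probability at least $e^{-2(k+1)}(T/2)^k/n$.*

*Proof* A sample sequence follows at most one schedule. Indeed, the only occurrence of the root determines $t_1$ and $s_1$, the only later occurrence of $s_1$ determines $t_2$ and $s_2$, and so on.

Fix a schedule, and let $q_i$ be the probability of $s_i$. The schedule is followed with probability
$$
\prod_{i=0}^kq_i\ \prod_{t}\left(1-\sum_{i:\,t_i<t}q_i\right),
$$
where $t$ ranges over $\{0,\ldots,n-1\}\setminus\{t_1,\ldots,t_{k+1}\}$. We have $q_i(n-1-t_i)\le1$ for every $i$, and $1-x\ge e^{-2x}$ on $[0,3/4]$. Thus the probability is at least
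$$
\frac{e^{-2(k+1)}}n\prod_{i=1}^k\frac1{2d_{ij_i}}.
$$
Since $|\mathcal T_{ij}|=d_{ij}$, summing over all schedules proves the assertion. □

**Theorem 4.1** *Let $\lambda\in(0,2)$, and let $k,T,n,N$ be positive integers with $N\ge9k+4$ and $n\ge2^{kT+1}$. There is an instance of the form (2) in $\mathbb R^N$, with finitely many polyhedral scenarios, on which Algorithm 1 with $\epsilon_t=0$ satisfies Assumptions 2.1 and 3.1 with $M_0=M=D=1$ and*
$$
\mathbb E[\mathrm{Gap}(w_n)^2]\ge\frac{\lambda^2}{240\,n}\left(\frac{\lambda^2\sqrt T}{2\cdot10^6}\right)^k.
$$
*The bound holds however ties between active pieces are broken.*

*Proof* Use the instance of Subsection 4.1, adding unused coordinates if $N>9k+4$. Lemmas 4.1 and 4.2 give
$$
\mathbb E[\mathrm{Gap}(w_n)^2]\ge\frac{r_{k+1}^2}2\cdot\frac{e^{-2(k+1)}(T/2)^k}n=\frac{\lambda^2}{32e^2n}\left(\frac{\lambda^2\eta^2T}{8e^2}\right)^k.
$$
The assertion follows from (19), since $32e^2<240$ and $8e^2\cdot144^2<2\cdot10^6$. □

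Taking
$$
k=\lfloor(N-4)/9\rfloor,\qquad T=\lfloor(\log_2n-1)/k\rfloor\tag{21}
$$
for large $n$ gives the fixed-dimensional bound stated in the introduction.

Let $\mathcal E_\lambda(n,N)$ be the supremum of $\mathbb E[\mathrm{Gap}(w_n)^2]$ over all runs of Algorithm 1 in $\mathbb R^N$ that satisfy Assumptions 2.1 and 3.1 with $M_0=M=D=1$ and $\epsilon_t=0$.

**Corollary 4.1** *Fix $\lambda\in(0,2)$.*

(i) *There are $c_1,c_2>0$, depending only on $\lambda$, such that*
$$
\frac1n\left(\frac{\ln n}N\right)^{N/84}\le\mathcal E_\lambda(n,N)\le\frac1n\left(\frac{\ln n}N\right)^{c_2N}\qquad\text{whenever }13\le N\le c_1\ln n.
$$

(ii) *For a sequence of dimensions $N_n$, we have $\mathcal E_\lambda(n,N_n)\le n^{-1+o(1)}$ if and only if $N_n=o(\ln n)$.*

*Proof* (i) Put $x:=\ln n/N\ge1/c_1$ and use (21). Then $N/21\le k\le N/9$. For sufficiently small $c_1$, we have $T\ge x\ge2$ and $\lambda^2x^{1/4}/(2\cdot10^6)\ge240/\lambda^2$. Theorem 4.1 now gives
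$$
n\mathcal E_\lambda(n,N)\ge x^{k/4}\ge x^{N/84}.
$$
The upper bound follows from Theorem 3.1 and $2+x\le x^2$.

(ii) If $N_n=o(\ln n)$, then $N_n\ln(2+\ln n/N_n)=o(\ln n)$, and Theorem 3.1 applies. Otherwise, $N_n\ge\delta\ln n$ along a subsequence, for some $0<\delta\le\min\{c_1,1/2\}$. Since $\mathcal E_\lambda$ is nondecreasing in $N$, part (i) gives
$$
n\mathcal E_\lambda(n,N_n)\ge2^{\lfloor\delta\ln n\rfloor/84}
$$
for all large $n$ in that subsequence. The right side grows like a positive power of $n$. □

### 4.3 Necessity of the lower bound on the subgradient norms

**Proposition 4.1** *For every $\lambda\in(0,2)$ and $n\ge2$, there is a deterministic instance of the form (2) in $\mathbb R^3$, with all subgradients on $C$ of norm at most $2$, on which Algorithm 1 with exact steps has $\mathrm{Gap}(w_n)\ge\lambda/4$.*

*Proof* Put $z_t:=(1-\lambda/2)^t/2$, and choose $\delta$ with $z_{n-1}^2<\delta/2<z_{n-2}^2$. Let
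$$
\theta(x,y,z):=\max\{z^2,\ \delta(x-y),\ y\},\qquad w_0:=(1/2,0,1/2).
$$
Since $\delta<1/2$, the subgradient bound holds. For $t\le n-2$, only the first piece is active at $w_t=(1/2,0,z_t)$, and the step leads to $(1/2,0,z_{t+1})$. At time $n-1$, only the second piece is active. Therefore, $w_n=(1/2-\lambda/4,\lambda/4,z_{n-1})$ and $\theta(w_n)\ge\lambda/4$. □

## 5 Conclusion and future work

Under Assumptions 2.1 and 3.1, the mean-square rate (5) extends to the last iterate at the cost of a factor $(2+\ln n/N)^{\mathcal O(N)}$. For $13\le N\le c_1\ln n$, a factor $(\ln n/N)^{\Omega(N)}$ is unavoidable, even for monotone polyhedral problems with unit subgradients and exact steps.

Three questions remain. First, the constants in the two exponents differ, and the numerical constants in Theorem 4.1 make it informative only for very large $n$. Second, our instance depends on the horizon, and we have not shown that one instance attains the bound for infinitely many $n$. Third, the lower bound comes from rare events and concerns the second moment. We do not know whether the logarithmic factor in the first-moment bound of Remark 3.1 is necessary.

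## References

1. Alon, N.: Perturbed identity matrices have high rank: proof and applications. Combinatorics, Probability and Computing **18**, 3–15 (2009)
2. Attia, A., Schliserman, M., Sherman, U., Koren, T.: Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274 (2025)
3. Beretta, G., Cesari, T., Colomboni, R., Paudice, A.: A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980 (2026)
4. Beretta, G., Cesari, T., Colomboni, R., Paudice, A.: Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922 (2026)
5. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM Journal on Optimization **29**, 207–239 (2019)
6. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory **10**, 227–236 (1974)
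7. Harvey, N.J.A., Liaw, C., Plan, Y., Randhawa, S.: Tight analyses for non-smooth stochastic gradient descent. In: Conference on Learning Theory (2019)
8. Iiduka, H.: Inexact stochastic subgradient projection method for stochastic equilibrium problems with nonmonotone bifunctions: application to expected risk minimization in machine learning. Journal of Global Optimization **80**, 479–505 (2021)
9. Iusem, A.N., Sosa, W.: Iterative algorithms for equilibrium problems. Optimization **52**, 301–316 (2003)
10. Koren, T., Segal, S.: Open problem: tight convergence of SGD in constant dimension. In: Conference on Learning Theory (2020)
11. Loizou, N., Vaswani, S., Laradji, I.H., Lacoste-Julien, S.: Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. In: International Conference on Artificial Intelligence and Statistics (2021)
12. Polyak, B.T.: Minimization of unsmooth functionals. USSR Computational Mathematics and Mathematical Physics **9**, 14–29 (1969)
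13. Rankin, R.A.: The closest packing of spherical caps in $n$ dimensions. Proceedings of the Glasgow Mathematical Association **2**, 139–144 (1955)
14. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: International Conference on Machine Learning (2013)
15. Zamani, M., Glineur, F.: Exact convergence rate of the subgradient method by using Polyak step size. arXiv:2407.15195 (2024)
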